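\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{subsection}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bi}{{\bm i}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
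\newcommand{\bz}{{\bm 0}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title[Optimal bounds for weighted sums of Bernoulli random fields]
{Optimal moment inequalities and Wasserstein rates for weighted sums of
Bernoulli random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Giraudo proved a Rosenthal-type inequality for weighted sums of functionals of
an i.i.d.\ field on $\Z^d$, in terms of martingale increments along concentric
cubes. For all $p>2$ and $d\geq1$, we determine the coefficients with which
such an inequality holds. Both of his exponents can be lowered by $1/2$, and
examples show that neither can be lowered further. Sufficiency comes from a
Gaussian coupling in $\mathbb L^p$ which needs only $p$ moments and one
summability condition. We also obtain the exact worst-case rate, in the
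Wasserstein distance of order $p$, for sums over cubes under polynomial
summability conditions on the increments.
\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Goal of the paper}

Let $p>2$ and let $S$ be a finite sum of independent centered random variables
$Y_i$. Rosenthal's inequality \cite{Ros} bounds $\norm S_p$ by a multiple of
$\norm S_2+(\sum_i\norm{Y_i}_p^p)^{1/p}$. A theorem of Sakhanenko \cite{Sak}
explains the two terms: $S$ can be coupled with a centered normal variable $G$
of the same variance so that
\begin{equation}\label{eq:Sak}
 \norm{S-G}_p\leq C_p\Big(\sum_i\norm{Y_i}_p^p\Big)^{1/p}.
\end{equation}
Thus one estimate contains a moment inequality and a rate in the central limit
theorem. We study both questions for the following fields.

\begin{Definition}
A \emph{Bernoulli random field} is a family
$X_\bi=f((\eps_{\bi-\bu})_{\bu\in\Z^d})$, $\bi\in\Z^d$, where the $\eps_\bu$
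are i.i.d.\ and $f$ is a real measurable function.
\end{Definition}

The $\eps_\bu$ may take values in any standard Borel space; by Borel
isomorphism, this gives the same fields as real innovations.

Giraudo \cite{Gir} proved a Rosenthal-type inequality for the sums
$\sum_\bi a_\bi X_\bi$ and derived convergence rates from it. Our goal is to
find how far this inequality, and the rates in $\mathbb L^p$ attached to it,
can be improved. The obstruction is a field in which a rare mark switches on a
Gaussian moving average. To show that it is the worst one, we extend
\eqref{eq:Sak} to Bernoulli random fields. Instead of approximating by one
$m$-dependent field, we apply Stein's method to all dyadic scales at once.

Subsection~\ref{sub:back} fixes notation and recalls the inequality of
\cite{Gir}. The results, and a comparison with earlier work, are in
Subsection~\ref{sub:main}. Section~\ref{sec:proofs} contains the proofs.

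\subsection{Background}\label{sub:back}

We use the following notation.
\begin{enumerate}[label=(N.\arabic*)]
\item $N$ is a standard normal variable, with density $\varphi$ and
distribution function $\Phi$, and $\gamma_p:=\norm N_p$.
\item $Q_j:=\{-j,\dots,j\}^d$ for $j\geq0$, $Q_{-1}:=\emptyset$, and
$\kappa_j:=\abs{Q_j\setminus Q_{j-1}}$, which is of order $(j+1)^{d-1}$.
\item For $A\subset\Z^d$, $\F_A:=\sigma(\eps_\bu,\bu\in A)$ and
$\E_A:=\E[\,\cdot\mid\F_A]$. Note that $\E_A\E_{A'}=\E_{A\cap A'}$.
\item For a centered field, $X_{\bi,j}:=(\E_{\bi+Q_j}-\E_{\bi+Q_{j-1}})X_\bi$.
\item The weights $a=(a_\bi)_{\bi\in\Z^d}$ are real and finitely supported,
and $S(a):=\sum_\bi a_\bi X_\bi$. We write $S_n$ for the sum of the $X_\bi$
over $\{1,\dots,n\}^d$.
\item The Wasserstein distance $W_p(Y,Y')$ is the infimum of
$\norm{Y-Y'}_p$ over all couplings of the two laws. For centered $S$, we put
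\[
 \Delta_p(S):=W_p(S,\norm S_2N).
\]
\item\label{n:res} If $Y$ is a function of $\eps$, then $Y^{[A]}$ is obtained
by replacing $\eps_\bu$ by $\eps'_\bu$ for $\bu\in A$, where $\eps'$ is an
independent copy of $\eps$. Wu's physical dependence measure \cite{Wu} is
$\delta_{\bi,p}:=\norm{X_\bi-X_\bi^{[\{\bz\}]}}_p$.
\end{enumerate}

El Machkouri, Voln\'y and Wu \cite{EVW} showed that
$\norm{S(a)}_p\leq\sqrt{2p}\,\norm a_{\ell^2}\sum_\bi\delta_{\bi,p}$. Related
bounds are in \cite{KVW,BCZ}, and Liu, Xiao and Wu \cite{LXW} obtained a
Rosenthal-type inequality for partial sums when $d=1$. Theorem~1.4 of
\cite{Gir} has the form
\begin{equation}\label{eq:form}
 \norm{S(a)}_p\leq\norm a_{\ell^2}\sum_{j\geq0}u_j\norm{X_{\bz,j}}_2
 +C\norm a_{\ell^p}\sum_{j\geq0}w_j\norm{X_{\bz,j}}_p,
\end{equation}
with
\[
 C=\frac{14.5p}{\log p},\qquad u_j=C(4j+4)^{d/2},\qquad
 w_j=(4j+4)^{d(1-1/p)}.
\]
The rates in \cite{Gir} assume that, for some $\alpha,\beta>0$, the series
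\[
 C_2(\alpha):=\sum_{j\geq0}(j+1)^{d/2+\alpha}\norm{X_{\bz,j}}_2,\qquad
 C_p(\beta):=\sum_{j\geq0}(j+1)^{d(1-1/p)+\beta}\norm{X_{\bz,j}}_p
\]
converge. Summability of the covariances is a separate hypothesis there, and
Remark~1.7 of \cite{Gir} leaves open whether it follows from
$C_2(\alpha)<\infty$.

\subsection{Main results}\label{sub:main}

From now on $p>2$, $d\geq1$ and
\[
 \nu:=d\Big(1-\frac1p\Big)-\frac12 .
\]
The first result lists all the valid inequalities of the form \eqref{eq:form}.

\begin{Theorem}\label{thm:weights}
Let $(u_j)_{j\geq0}$ and $(w_j)_{j\geq0}$ be sequences of positive numbers.
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a constant $C$ such that \eqref{eq:form} holds for every
centered Bernoulli random field in $\mathbb L^p$ and every $a$.
\item $u_j\geq\gamma_p\sqrt{\kappa_j}$ for every $j$, and
$\inf_j\,(j+1)^{-\nu}w_j>0$.
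\end{enumerate}
\end{Theorem}

So the best exponents are $(d-1)/2$ and $d(1-1/p)-1/2$. The first sequence is
determined exactly, constant included, and enlarging one sequence never allows
the other to be reduced. We do not track the dependence of $C$ on $p$.
Sufficiency of (ii) follows from the next two statements.

\begin{Proposition}\label{prop:cov}
For every centered square integrable Bernoulli random field,
\begin{equation}\label{eq:cov}
 \sum_{\bi\in\Z^d}\abs{\Cov(X_\bz,X_\bi)}
 \leq\Big(\sum_{j\geq0}\sqrt{\kappa_j}\,\norm{X_{\bz,j}}_2\Big)^2 .
\end{equation}
Equality holds for the linear fields
$X_\bi=\sum_\bu c_{\norm\bu_\infty}\eps_{\bi-\bu}$ with $c_j\geq0$ and centered
innovations. In particular, $C_2(-1/2)<\infty$ implies that the covariances
are summable, which answers the question of \cite{Gir}.
\end{Proposition}

\begin{Theorem}\label{thm:coupling}
There is a constant $C=C(p,d)$ such that, for every centered Bernoulli random
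field in $\mathbb L^p$ and every $a$,
\begin{equation}\label{eq:coupling}
 \big|\norm{S(a)}_p-\gamma_p\norm{S(a)}_2\big|\leq\Delta_p(S(a))
 \leq C\norm a_{\ell^p}\sum_{j\geq0}(j+1)^\nu\norm{X_{\bz,j}}_p .
\end{equation}
\end{Theorem}

The $\mathbb L^2$ series does not appear in \eqref{eq:coupling}. No regularity
of the weights and no lower bound on the variance are assumed. For i.i.d.\
fields we recover \eqref{eq:Sak} with $Y_\bi=a_\bi X_\bi$. Here is the version
for the physical dependence measure.

\begin{Theorem}\label{thm:phys}
There is a constant $C=C(p,d)$ such that, for every centered Bernoulli random
field in $\mathbb L^p$ and every $a$,
\begin{equation}\label{eq:phys}
 \Delta_p(S(a))\leq C\norm a_{\ell^p}
 \sum_{\bi\in\Z^d}(1+\norm\bi_\infty)^{d(1/2-1/p)}\delta_{\bi,p}.
\end{equation}
This statement is false with any smaller exponent in place of $d(1/2-1/p)$.
\end{Theorem}

By the Cauchy--Schwarz inequality, the series in \eqref{eq:phys} is at most a
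constant times $\sum_j(j+1)^\nu(\sum_{\norm\bi_\infty=j}\delta_{\bi,p}^2)^{1/2}$.
This gains the same factor $(j+1)^{1/2}$ over the $\mathbb L^p$ series in
Corollary~1.5 of \cite{Gir}.

We turn to convergence rates. For $s\geq(d-1)/2$ and $a\neq0$, put
\[
 \Theta_s:=\sum_{j\geq0}(j+1)^s\norm{X_{\bz,j}}_p,\quad
 \theta(s):=\min\{s,\nu\}-\frac{d-1}2,\quad
 \ell(a):=\Big(\frac{\norm a_{\ell^2}}{\norm a_{\ell^p}}\Big)^{1/\theta(\nu)}.
\]
Since $\theta(\nu)=d/2-d/p$, we have $\ell(a)=n$ when $a$ is the indicator of
$\{1,\dots,n\}^d$.

\begin{Corollary}\label{cor:rate}
Let $s\geq(d-1)/2$. For every centered Bernoulli random field in $\mathbb L^p$
and every $a\neq0$,
\[
 \Delta_p\big(S(a)/\norm a_{\ell^2}\big)\leq C(p,d)\,\Theta_s\,
 \ell(a)^{-\theta(s)} .
\]
In particular, $\Delta_p(n^{-d/2}S_n)=O(n^{-\theta(s)})$ if $\Theta_s<\infty$.
\end{Corollary}

For cubes, this rate cannot be improved by any factor tending to zero, however
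fast the increments decay in $\mathbb L^2$.

\begin{Theorem}\label{thm:example}
Let $s\geq(d-1)/2$, let $(u_j)$ be any positive sequence, and let $(r_n)$ be a
positive sequence tending to $0$. There is a centered Bernoulli random field
such that
\[
 \Theta_s<\infty,\qquad\sum_{j\geq0}u_j\norm{X_{\bz,j}}_2<\infty,\qquad
 1\leq n^{-d/2}\norm{S_n}_2\leq2\quad\text{for all }n,
\]
and
\[
 \limsup_{n\to\infty}\frac{\Delta_p(n^{-d/2}S_n)}{r_n\,n^{-\theta(s)}}=\infty .
\]
\end{Theorem}

In the notation of \cite{Gir}, the rate $n^{d/p-d/2}$ given by \eqref{eq:Sak}
in the independent case holds as soon as $C_p(-1/2)<\infty$. It can fail under
$C_p(\beta)<\infty$ for every $\beta<-1/2$, even if $C_2(\alpha)<\infty$ for
all $\alpha$.

\begin{Remark}
The rates in \cite{Gir} are in Kolmogorov distance. If $\norm S_2>0$, Markov's
inequality gives
\[
 \sup_t\abs{\PP(S\leq t\norm S_2)-\Phi(t)}
 \leq2\big(\Delta_p(S)/\norm S_2\big)^{p/(p+1)},
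\]
so our bounds yield such rates under weaker hypotheses. We do not claim that
these Kolmogorov rates are optimal. For optimal ones when $d=1$, see
\cite{Jir16,Jir23}.
\end{Remark}

Let us compare with known Wasserstein bounds. For independent summands, Rio
\cite{RioW} and Bobkov \cite{Bob} found the optimal rates under more than $p$
moments. Dedecker, Merlev\`ede and Rio \cite{DMR} treat stationary sequences
with moments of order at most $3$ under projective criteria. Fang \cite{Fang}
and Hafouta and Lepp\"anen \cite{HL} treat $W_2$. Liu and Austern \cite{LA}
treat $W_p$ for locally dependent and strongly mixing fields with more than
$p$ moments. Jirak \cite{Jir26} studies moderate deviations and optimal
transport for weakly dependent sequences. We have not compared our statements
with his in detail, and claim no priority for upper bounds on unweighted sums
in dimension one.

Strong approximations under physical dependence are due to Berkes, Liu and Wu
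\cite{BLW} for $d=1$ and to Bonnerjee and Karmakar \cite{BK} for $d\geq2$. They
couple all rectangular partial sums simultaneously, which we do not. On a cube
of side $n$, the coupling with matching covariances in \cite[Theorem~3.1]{BK}
has an error bound of order at best $n^{d/\min\{p,4\}}$ times logarithms, in
probability. For the single sum $S_n$, Theorem~\ref{thm:phys} gives $n^{d/p}$ in
$\mathbb L^p$ for every $p>2$, when the series in \eqref{eq:phys} converges. We
know of no earlier extension of \eqref{eq:Sak} to Bernoulli random fields with
arbitrary weights, and of no earlier lower bound for the coefficients in
\eqref{eq:form}.

\section{Proofs}\label{sec:proofs}

Unless stated otherwise, $C$ and $c$ are positive constants depending only on
$d$ and on the moment exponents involved. We use the following tools.
\begin{enumerate}[label=(T.\arabic*)]
\item\label{t:ros} Rosenthal's inequalities \cite{Ros}. For independent $Y_t$,
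\[
 \Big\lVert\sum_tY_t\Big\rVert_q\leq
 C\Big(\sum_t\norm{Y_t}_r^r\Big)^{1/r}+C\Big(\sum_t\norm{Y_t}_q^q\Big)^{1/q}
\]
holds with $r=2\leq q$ if the $Y_t$ are centered, and with $r=1\leq q$ if they
are nonnegative.
\item\label{t:rio} For martingale differences,
$\norm{\sum_tY_t}_p^2\leq(p-1)\sum_t\norm{Y_t}_p^2$ \cite[Theorem~2.1]{RioM}.
\item\label{t:hoef} The Hoeffding decomposition (see \cite{ES}). Every
$Y\in\mathbb L^2(\F_{\Z^d})$ is an orthogonal sum $\sum_HY^H$ over the finite
sets $H\subset\Z^d$, where the maps $Y\mapsto Y^H$ are mutually orthogonal
projections and $\E_AY=\sum_{H\subset A}Y^H$.
\item\label{t:int} If the sets $A_t$ are pairwise disjoint, $q\geq2$ and $Y$ is
centered, then $\sum_t\norm{\E_{A_t}Y}_q^q\leq2^q\norm Y_q^q$. Indeed, the map
$Y\mapsto(\E_{A_t}Y-\E Y)_t$ from $\mathbb L^q$ to $\ell^q(\mathbb L^q)$ has
norm at most $2$ for $q=2$ and for $q=\infty$, and the Riesz--Thorin theorem
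applies.
\item\label{t:stein} If $\psi$ is $1$-Lipschitz and $\bar\psi:=\psi-\E\psi(N)$,
then $f(x):=\varphi(x)^{-1}\int_{-\infty}^x\bar\psi\varphi$ solves
$f'(x)-xf(x)=\bar\psi(x)$, and $f'$ is $2$-Lipschitz \cite[Lemma~2.4]{CGS}.
\end{enumerate}
By the triangle inequality for $W_p$, centered variables $S$ and $S'$ satisfy
\begin{equation}\label{eq:lip}
 \abs{\Delta_p(S)-\Delta_p(S')}\leq(1+\gamma_p)\norm{S-S'}_p .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:weights}}

The following example is the source of the exponent $\nu$.

\begin{Lemma}\label{lem:ex}
Let $1\leq j\leq n$ and $\tau>0$. There is a centered Bernoulli random field
$(V_\bi)$ with $V_{\bz,j}=V_\bz$ and $V_{\bz,j'}=0$ for $j'\neq j$, whose sum
$\Sigma$ over $\{1,\dots,n\}^d$ satisfies
\[
 \norm{V_\bz}_p\leq C,\qquad\norm{V_\bz}_2\leq\tau,\qquad
 \PP(\Sigma\neq0)\leq\tau,\qquad\norm\Sigma_p\geq c\,n^{d/p}j^\nu .
\]
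\end{Lemma}

\begin{proof}
Let $0<\pi\leq(3n)^{-d}/2$. Take $\eps_\bu=(\xi_\bu,\eta_\bu)$ with independent
coordinates, where $\xi_\bu$ is standard normal, and $\eta_\bu$ equals $\pm1$
with probability $\pi/2$ each and $0$ otherwise. With $M:=\abs{Q_{j-1}}$ and
$z:=\kappa_j^{1/2}(\pi M)^{1/p}$, define
\[
 V_\bi:=\frac1z\Big(\sum_{\norm{\bu-\bi}_\infty=j}\xi_\bu\Big)
 \Big(\sum_{\norm{\bv-\bi}_\infty<j}\eta_\bv\Big).
\]
Then $V_\bz$ is $\F_{Q_j}$-measurable and $\E_{Q_{j-1}}V_\bz=0$, which
identifies its increments. Since $\pi M\leq1$, \ref{t:ros} gives
$\norm{V_\bz}_p\leq C$. Moreover $\norm{V_\bz}_2=(\pi M)^{1/2-1/p}$.

Let $\Gamma:=\{1,\dots,n\}^d+Q_{j-1}$, so that $\abs\Gamma\leq(3n)^d$. Then
\[
 z\Sigma=\sum_{\bv\in\Gamma}\eta_\bv G_\bv,\qquad
 G_\bv=\sum_\bu k(\bu,\bv)\xi_\bu,
\]
where the $k(\bu,\bv)$ are nonnegative integers with total sum $n^d\kappa_jM$.
For each $\bv$, at most $(4j)^d$ of them are nonzero. Hence
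\[
 \norm{G_\bv}_p\geq\norm{G_\bv}_2\geq(4j)^{-d/2}\sum_\bu k(\bu,\bv).
\]
The event that $\eta_\bv$ is the only nonzero mark in $\Gamma$ has probability
at least $\pi/2$. These events are disjoint and independent of $\xi$. By
H\"older's inequality,
\[
 z\norm\Sigma_p\geq\Big(\frac\pi2\sum_{\bv\in\Gamma}\norm{G_\bv}_p^p\Big)^{1/p}
 \geq\Big(\frac\pi2\Big)^{1/p}(3n)^{-d(1-1/p)}(4j)^{-d/2}\,n^d\kappa_jM .
\]
Thus $\norm\Sigma_p\geq c\,n^{d/p}j^{-d/2}\kappa_j^{1/2}M^{1-1/p}\geq
c\,n^{d/p}j^\nu$, uniformly in $\pi$. Finally
$\PP(\Sigma\neq0)\leq\pi\abs\Gamma$. It remains to take $\pi$ small.
\end{proof}

Assume (i), with constant $C_0$, and fix $j\geq1$. Apply \eqref{eq:form} to the
field of Lemma~\ref{lem:ex} with $n=j$, and let $\tau\to0$. This gives
$cj^\nu\leq C_0Cw_j$, which is the condition on $(w_j)$.

Next fix $j\geq0$ and let $X_\bi=\sum_{\norm{\bu-\bi}_\infty=j}\xi_\bu$, with
$\xi_\bu$ i.i.d.\ standard normal. The only nonzero increment is
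$X_{\bz,j}=X_\bz$, and $\norm{X_\bz}_2=\sqrt{\kappa_j}$. The sum $S_n$ is
normal, and $n^{-d/2}\norm{S_n}_p\to\gamma_p\kappa_j$. Divide \eqref{eq:form}
by $n^{d/2}$ and let $n\to\infty$. Since $p>2$, the last term vanishes, and
$\gamma_p\kappa_j\leq u_j\sqrt{\kappa_j}$. This proves (ii).

Conversely,
$\norm{S(a)}_2^2\leq\norm a_{\ell^2}^2\sum_\bi\abs{\Cov(X_\bz,X_\bi)}$. So (ii)
implies (i) by Proposition~\ref{prop:cov} and Theorem~\ref{thm:coupling},
which we prove next.

\subsection{Proof of Proposition~\ref{prop:cov}}

With the notation of \ref{t:hoef}, let $h(H):=\norm{X_\bz^H}_2$. By
stationarity, $\abs{\Cov(X_\bz,X_\bi)}\leq\sum_{H\neq\emptyset}h(H)h(H-\bi)$.
Translations act freely on nonempty finite sets. Denoting the orbits by
$\mathcal O$, we get
\begin{equation}\label{eq:orbit}
 \sum_\bi\abs{\Cov(X_\bz,X_\bi)}\leq
 \sum_{\mathcal O}\Big(\sum_{H\in\mathcal O}h(H)\Big)^2 .
\end{equation}

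Let $\mathcal O_j$ consist of the $H\in\mathcal O$ contained in $Q_j$ but not
in $Q_{j-1}$. We claim that $\abs{\mathcal O_j}\leq\kappa_j$. This is clear for
$j=0$. For $j\geq1$, let $l_q$ be the difference between the largest and the
smallest $q$th coordinate in $H\in\mathcal O$. Put $x_q:=(2j+1-l_q)_+$ and
$y_q:=(2j-1-l_q)_+$. Then
\[
 \abs{\mathcal O_j}=\prod_qx_q-\prod_qy_q
 =\sum_{q=1}^d(x_q-y_q)\prod_{r<q}y_r\prod_{r>q}x_r
 \leq\sum_{q=1}^d2(2j-1)^{q-1}(2j+1)^{d-q}=\kappa_j .
\]
Therefore $\sum_{H\in\mathcal O}h(H)\leq
\sum_j\sqrt{\kappa_j}\,(\sum_{H\in\mathcal O_j}h(H)^2)^{1/2}$. Insert this in
\eqref{eq:orbit} and apply Minkowski's inequality over the orbits. Since
$\sum_{\mathcal O}\sum_{H\in\mathcal O_j}h(H)^2=\norm{X_{\bz,j}}_2^2$, we
obtain \eqref{eq:cov}. For the linear fields of the statement, both sides
equal $(\sum_j\kappa_jc_j)^2\,\E\eps_\bz^2$.

\subsection{Proof of Theorem~\ref{thm:coupling}}

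The first inequality in \eqref{eq:coupling} is the triangle inequality. We
prove the second one in four steps.

\subsubsection*{Step 1: from Stein's equation to $W_p$}

Let $f$ have a locally Lipschitz derivative, and let $m\geq0$ be a locally
bounded Borel function. We call $(f,m)$ a \emph{$\rho$-pair} if
\[
 \Big|\int_x^y\abs{f''}\Big|\leq\abs{x-y}\,(m(w)+m(w'))
 \quad\text{whenever }\abs{x-w}\leq\rho\text{ and }\abs{y-w'}\leq\rho .
\]
For such points we then have
\begin{equation}\label{eq:taylor}
\begin{aligned}
 \abs{f'(y)-f'(x)}&\leq\abs{y-x}\,(m(w)+m(w')),\\
 \abs{f(y)-f(x)-(y-x)f'(x)}&\leq(y-x)^2(m(w)+m(w')).
\end{aligned}
\end{equation}

\begin{Lemma}\label{lem:stein}
Let $0<\rho\leq1$, and let $W$ and $\Xi\geq0$ be bounded random variables.
Assume that $\abs{\E[Wf(W)-f'(W)]}\leq\E[\Xi\,m(W)]$ for every $\rho$-pair.
Then
\[
 W_p(W,N)\leq C(1+\norm W_{2p})(\rho+\norm\Xi_{4p}).
\]
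\end{Lemma}

\begin{proof}
Let $g$ be a nondecreasing function such that $g(N)$ has the law of $W$. Put
$b(z):=g(z)-z$ and $\omega(\lambda):=\PP(\abs{b(N)}>\lambda)$. We first show
that
\begin{equation}\label{eq:rec}
 \lambda\,\omega(2\lambda)\leq C\norm\Xi_{4p}\,\omega(\lambda)^{1-1/(2p)},
 \qquad\rho\leq\lambda\leq1 .
\end{equation}
Fix such a $\lambda$, write $\omega=\omega(\lambda)$, and define
\[
 O^+:=\bigcup_{z:\,b(z)>2\lambda}(z,z+\lambda),\qquad
 O^-:=\bigcup_{z:\,b(z)<-2\lambda}(z-\lambda,z),\qquad O:=O^+\cup O^- .
\]
As $g$ is nondecreasing, $b>\lambda$ on $O^+$ and $b<-\lambda$ on $O^-$. Hence
$\int_O\varphi\leq\omega$.

Let $\psi(x):=\int_0^x(\ind_{O^+}-\ind_{O^-})$. If $b(z)\geq0$, then $b\geq0$ on
$[z,g(z)]$, so this interval misses $O^-$. Thus $\psi(g(z))-\psi(z)$ is
nonnegative, and it is at least $\lambda$ if $b(z)>2\lambda$. The case
$b(z)\leq0$ is symmetric. With $f$ as in \ref{t:stein}, we conclude that
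\begin{equation}\label{eq:test}
 \lambda\,\omega(2\lambda)\leq\E\psi(W)-\E\psi(N)=\E[f'(W)-Wf(W)].
\end{equation}

We have $\bar\psi(x)=\int_{-\infty}^x\psi'\Phi-\int_x^\infty\psi'(1-\Phi)$.
Since $\Phi/\varphi$ increases and $(1-\Phi)/\varphi$ decreases, this gives
$\abs{\bar\psi(x)}\leq\omega/\varphi(x)$. It also gives
$\E\abs{\bar\psi(N)}\leq2\int_O\Phi(1-\Phi)\leq C\omega$, whence
$\abs{f(x)}\leq C\omega/\varphi(x)$. From $f''=\psi'+(1+x^2)f+x\bar\psi$ and
\ref{t:stein}, we obtain, almost everywhere,
\begin{equation}\label{eq:f2}
 \abs{f''(x)}\leq\min\big\{2,\ \ind_O(x)+C(1+x^2)\,\omega/\varphi(x)\big\}.
\end{equation}

Let $m(w)$ be the supremum of the averages of $\abs{f''}$ over the
nondegenerate compact intervals $I\subset(-\abs w-2,\abs w+2)$ with
$\dist(w,I)<2\lambda$. This function is lower semicontinuous and at most $2$.
Moreover $(f,m)$ is a $\rho$-pair: if, say, $\abs{w'}\leq\abs w$, the interval
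between $x$ and $y$ is one of those defining $m(w)$.

Let $n\geq0$ be an integer, and let $z$ satisfy $n\leq\abs z<n+1$ and
$\abs{b(z)}\leq\lambda$. Each interval $I$ defining $m(g(z))$ lies in
$(-n-4,n+4)$ and satisfies $\dist(z,I)<3\lambda$. Let $M_n$ be the uncentered
Hardy--Littlewood maximal function of the indicator of
$O_n:=O\cap[-n-5,n+5]$. We claim that
\[
 \abs{I\cap O}/\abs I\leq5M_n(z).
\]
If $\abs I\geq\lambda$, this holds because the convex hull of $I\cup\{z\}$ has
length at most $4\abs I$. If $\abs I<\lambda$ and $I$ meets $O$, then $I$ meets
an interval $I'\subset O_n$ of length $\lambda$. The convex hull of
$I'\cup\{z\}$ has length at most $5\lambda$, so $M_n(z)\geq1/5$. This proves
the claim, and \eqref{eq:f2} yields
\[
 m(g(z))\leq\min\big\{2,\ 5M_n(z)+C(n+1)^2\omega/\varphi(n+4)\big\}.
\]

Let $r:=4p/(4p-1)$. By the maximal theorem,
$\int M_n^r\leq C\abs{O_n}\leq C\omega/\varphi(n+5)$. Also
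$\min\{2,x+y\}^r\leq C(x^r+y)$ for $x,y\geq0$. So the integral of
$m(g(z))^r\varphi(z)$ over the $z$ under consideration is at most
\[
 C\min\{\varphi(n),e^{5n}\omega\}\leq
 Ce^{5n}\varphi(n)^{1/(4p)}\omega^{1-1/(4p)} .
\]
Sum over $n$. The $z$ with $\abs{b(z)}>\lambda$ contribute at most
$2^r\omega$. Hence
\[
 \norm{m(W)}_r\leq C\omega^{(1-1/(4p))^2}\leq C\omega^{1-1/(2p)} .
\]
Now \eqref{eq:rec} follows from \eqref{eq:test}, the hypothesis and H\"older's
inequality.

Put $\zeta:=\rho+\norm\Xi_{4p}$ and
$H:=\sup_{0<\lambda\leq2}\lambda^{2p}\omega(\lambda)<\infty$. By \eqref{eq:rec},
\[
 H\leq\max\{(2\rho)^{2p},\ C\zeta H^{1-1/(2p)}\},
\]
so $H\leq C\zeta^{2p}$. Finally,
\[
 \E\abs{b(N)}^p\leq\int_0^2p\lambda^{p-1}\min\{1,H\lambda^{-2p}\}\,d\lambda
 +\norm{b(N)}_{2p}^p\,\omega(2)^{1/2}
 \leq C(1+\norm W_{2p})^p\zeta^p .\qedhere
\]
\end{proof}

\subsubsection*{Step 2: bounded multilevel sums}

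For $k\geq0$, let $\D_k$ be the partition of $\Z^d$ into the cubes
$2^k\bi+\{0,\dots,2^k-1\}^d$. For $B\in\D_k$, put $B^{(r)}:=B+Q_{r2^k}$. The
family $\D_k$ splits into $(2r+1)^d$ classes, in each of which the sets
$B^{(r)}$ are pairwise disjoint. We call them \emph{$r$-classes}.

A \emph{multilevel family} of height $K$ consists of centered
$\F_{B^{(1)}}$-measurable variables $Z_B$, for $B\in\D_0\cup\dots\cup\D_K$, of
which finitely many are nonzero. We attach to it
\[
 S:=\sum_BZ_B,\qquad T_B:=\sum_{B'\subset B}Z_{B'},\qquad
 \Lambda_q:=\max_{k\leq K}\Big(\sum_{B\in\D_k}\norm{T_B}_q^q\Big)^{1/q},
\]
and $\sigma:=\norm S_2$. The sum defining $T_B$ runs over dyadic cubes of all
levels, including $B$ itself, and $T_B$ is $\F_{B^{(1)}}$-measurable.

The next lemma refines the expansion for decomposable sums of Barbour,
Karo\'nski and Ruci\'nski \cite{BKR}. Stein's method for multilevel sums, with
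small scales grouped inside their ancestors, was developed by Fischer
\cite{Fis}, for stretched exponential moments and with logarithmic losses. We
need a bound which does not depend on the number of levels.

\begin{Lemma}\label{lem:multi}
Consider a multilevel family such that $\abs{Z_B}\leq L_k$ for $B\in\D_k$. Put
$L:=\sum_kL_k$ and $\rho:=7^dL$. There is a bounded $\Xi\geq0$ such that
\begin{equation}\label{eq:multi}
 \abs{\E[Sf(S)-\sigma^2f'(S)]}\leq\E[\Xi\,m(S)]
\end{equation}
for every $\rho$-pair. For every even integer $q\geq4$,
\begin{equation}\label{eq:mom}
 \norm S_q\leq C(\Lambda_2+L),\qquad\norm\Xi_{q/2}\leq CL(\Lambda_2+L)^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $S_{\leq k}:=\sum_{B\in\D_k}T_B$ and $S_{\leq-1}:=0$. For $B\in\D_k$, put
$T_B^-:=T_B-Z_B$, which is the sum of the $T_{B'}$ over the children $B'$ of
$B$. Define
\begin{gather*}
 Y_B:=\sum_{B'\in\D_k,\,B'\subset B^{(3)}}Z_{B'},\qquad
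 U_B:=S-\sum_{B''\supset B}Y_{B''},\\
 v_B:=\E[T_BS_{\leq k}],\qquad v_B^-:=\E[T_B^-S_{\leq k-1}],
\end{gather*}
where $B''$ runs over $B$ and its ancestors up to level $K$. We have
$\abs{Y_B}\leq7^dL_k$, so $U_B$ and $U_B+Y_B$ are within $\rho$ of $S$.
Moreover $U_B+Y_B$ is the variable $U$ of the parent of $B$ if $k<K$, and it
is $S$ if $k=K$. Set $J_{-1}:=0$ and
\[
 J_k:=\sum_{B\in\D_k}\E\big[T_Bf(U_B+Y_B)-v_Bf'(U_B+Y_B)\big].
\]
Then $J_K=\E[Sf(S)-\sigma^2f'(S)]$. Grouping cubes by their parents gives
\[
 J_{k-1}=\sum_{B\in\D_k}\E\big[T_B^-f(U_B)-v_B^-f'(U_B)\big].
\]
Fix $B\in\D_k$ and drop it from the notation. Its contribution to
$J_k-J_{k-1}$ is
\begin{equation}\label{eq:contrib}
 \E[T(f(U+Y)-f(U))]+\E[Zf(U)]-(v-v^-)\E f'(U)-v\,\E[f'(U+Y)-f'(U)].
\end{equation}

Let $A_1:=B^{(1)}$ and $A_2:=B^{(4)}$. With the notation \ref{n:res}, put
$D_t:=U-U^{[A_t]}$ for $t=1,2$. If $B''$ is a strict ancestor of $B$, then
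$A_2\subset(B'')^{(2)}$. Hence every $Z_{B'}$ of level greater than $k$ such
that $(B')^{(1)}$ meets $A_2$ has been removed in $U$. It follows that
\begin{gather}
 D_2=V-V^{[A_2]},\quad\text{where }
 V:=\sum_{B'\in\D_k,\,B'\subset B^{(5)}}T_{B'}-Y,\label{eq:D2}\\
 D_1=S_{\leq k-1}-S_{\leq k-1}^{[A_1]}
 =\sum_{B'\in\D_k,\,B'\subset B^{(2)}}\big(T_{B'}^--(T_{B'}^-)^{[A_1]}\big).
 \label{eq:D1}
\end{gather}
In particular $\chi:=TY+Z\,\E[D_1\mid\eps]$ is $\F_{A_2}$-measurable. By
independence,
\[
 \E[TY]=\E[T(S_{\leq k}-S_{\leq k-1})],\qquad\E[ZD_1]=\E[ZS_{\leq k-1}],
\]
so $\E\chi=v-v^-$. Again by independence, $\E[Zf(U^{[A_1]})]=0$ and
$\E[\chi f'(U^{[A_2]})]=(v-v^-)\E f'(U)$. Therefore \eqref{eq:contrib} equals
\begin{multline*}
 \E\big[T\big(f(U+Y)-f(U)-Yf'(U)\big)\big]
 +\E\big[Z\big(f(U)-f(U^{[A_1]})-D_1f'(U)\big)\big]\\
 +\E\big[\chi\big(f'(U)-f'(U^{[A_2]})\big)\big]-v\,\E[f'(U+Y)-f'(U)].
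\end{multline*}

Apply \eqref{eq:taylor} to each term, noting that $U^{[A_t]}$ is within $\rho$
of $S^{[A_t]}$, and bound $\abs Z$ by $L_k$. In the terms which contain
$m(S^{[A_t]})$, exchange $\eps_\bu$ and $\eps'_\bu$ for $\bu\in A_t$. This
preserves the joint law and $\abs{D_t}$, and turns $S^{[A_t]}$ into $S$. The
absolute value of \eqref{eq:contrib} is thus at most $\E[\Xi_B\,m(S)]$, where
\[
 \Xi_B:=2\abs TY^2+2L_kD_1^2+\big(\abs\chi+\abs{\chi^{[A_2]}}\big)\abs{D_2}
 +2\abs{vY} .
\]
This proves \eqref{eq:multi} with $\Xi:=\sum_B\Xi_B$.

For $q\geq2$, put
\[
 t_{B,q}:=\sum_{B'\in\D_k,\,B'\subset B^{(5)}}
 \big(\norm{T_{B'}}_q+\norm{T^-_{B'}}_q\big),
 \qquad\text{so that}\quad\sum_{B\in\D_k}t_{B,q}^q\leq C\Lambda_q^q .
\]
By \eqref{eq:D2} and \eqref{eq:D1}, the $\mathbb L^q$-norms of $T,Y,D_1,D_2$ are
at most $2t_{B,q}$. Also $\abs v\leq t_{B,2}^2$, since $T_B$ is independent of
$T_{B'}$ for $B'\in\D_k$ outside $B^{(2)}$. Using $\abs Y+\abs Z\leq CL_k$, we
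get $\norm\chi_q\leq CL_kt_{B,q}$ and
$\norm{\Xi_B}_{q/2}\leq CL_kt_{B,q}^2$. The variable $\Xi_B$ is a function of
$(\eps_\bu,\eps'_\bu)_{\bu\in B^{(6)}}$. Apply \ref{t:ros} for nonnegative
variables in each $6$-class, and sum over the classes and the levels. This
gives
\begin{equation}\label{eq:Xi}
 \norm\Xi_{q/2}\leq CL(\Lambda_2+\Lambda_q)^2 .
\end{equation}

It remains to eliminate $\Lambda_q$. Let $q\geq4$ be even. The functions
$f(x)=x^{q-1}$ and $m(w)=q^2(\abs w+\rho)^{q-3}$ form a $\rho$-pair. By
\eqref{eq:multi} and H\"older's inequality,
\[
 \norm S_q^q\leq(q-1)\sigma^2\norm S_q^{q-2}
 +q^2\norm\Xi_{q/3}(\norm S_q+\rho)^{q-3}.
\]
Splitting $\D_K$ into $1$-classes shows that $\sigma\leq C\Lambda_2$. With
\eqref{eq:Xi}, we obtain
\begin{equation}\label{eq:boot}
 \norm S_q\leq C\big(\Lambda_2+L+L^{1/3}(\Lambda_2+\Lambda_q)^{2/3}\big).
\end{equation}

Let $\mathcal C\subset\D_k$ be a $1$-class, and keep only the $Z_{B'}$ such that
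$B'$ is contained in a cube of $\mathcal C$. We get a multilevel family of
height $k$, with sum $S_{\mathcal C}=\sum_{B\in\mathcal C}T_B$, whose
parameters $L,\Lambda_2,\Lambda_q$ are no larger than the original ones. So the
right-hand side of \eqref{eq:boot} bounds $\norm{S_{\mathcal C}}_q$. Since
$T_B=\E_{B^{(1)}}S_{\mathcal C}$ for $B\in\mathcal C$, \ref{t:int} gives
$\sum_{B\in\mathcal C}\norm{T_B}_q^q\leq2^q\norm{S_{\mathcal C}}_q^q$. Hence
\[
 \Lambda_q\leq C\big(\Lambda_2+L+L^{1/3}(\Lambda_2+\Lambda_q)^{2/3}\big).
\]
As $\Lambda_q$ is finite, $\Lambda_q\leq C(\Lambda_2+L)$. Now \eqref{eq:mom}
follows from \eqref{eq:Xi} and \eqref{eq:boot}.
\end{proof}

\subsubsection*{Step 3: an orthogonal decomposition}

In general $\Lambda_2$ can be much larger than $\sigma$. We now choose a
decomposition for which it is not. It uses the orthomartingale projections
familiar from \cite{KVW}.

The \emph{corner} of a nonempty finite set $H$ is its coordinatewise maximum.
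For a dyadic cube $B=\prod_{q=1}^d\{s_q,\dots,t_q\}$, put
\[
 \Pi_B:=\E_{B^{(1)}}\prod_{q=1}^d
 \big(\E_{\{\bu:\,u_q\leq t_q\}}-\E_{\{\bu:\,u_q<s_q\}}\big).
\]
By \ref{t:hoef}, $\Pi_BS$ is the sum of the $S^H$ over the nonempty sets
$H\subset B^{(1)}$ whose corner lies in $B$. Let $S\in\mathbb L^p$ be a centered
function of finitely many $\eps_\bu$. Define
\[
 Z_B(S):=\Pi_BS-\sum_{B'\text{ child of }B}\Pi_{B'}S,\qquad
 \LL(S):=\sum_{k\geq0}\Big(\sum_{B\in\D_k}\norm{Z_B(S)}_p^p\Big)^{1/p}.
\]
Then $\LL$ is a seminorm, and the following properties hold.
\begin{enumerate}[label=(P.\arabic*)]
\item\label{p:loc} $\norm{Z_B(S)}_p\leq C\norm{\E_{B^{(1)}}S}_p$. Indeed, $Z_B(S)$
is a signed sum of at most $2^d+4^d$ variables $\E_AS$ with $A\subset B^{(1)}$.
\item\label{p:van} Let $k\geq1$. If every $H$ with $S^H\neq0$ has
$\ell^\infty$-diameter at most $2^{k-1}$, then $Z_B(S)=0$ for $B\in\D_k$.
Indeed, such an $H$ with corner in a child $B'$ of $B$ is contained in
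$(B')^{(1)}$.
\item\label{p:orth} For $K$ large, the $Z_B(S)$ form a multilevel family of
height $K$ with sum $S$, and $T_B=\Pi_BS$. The $\Pi_B$, $B\in\D_k$, are mutually
orthogonal projections, so $\Lambda_2\leq\norm S_2$.
\end{enumerate}

\begin{Lemma}\label{lem:abstract}
For every such $S$, we have $\Delta_p(S)\leq C\LL(S)$.
\end{Lemma}

\begin{proof}
Write $Z_B=Z_B(S)$, $l_k:=(\sum_{B\in\D_k}\norm{Z_B}_p^p)^{1/p}$ and
$l:=\LL(S)$. We may assume that $l>0$. For $B\in\D_k$, let $Z'_B$ be the
centered version of $Z_B\ind_{\{\abs{Z_B}\leq l_k\}}$, and let
$Z''_B:=Z_B-Z'_B$. Quantities attached to these two families carry one and two
primes respectively. We have $\abs{Z'_B}\leq2l_k$ and
\[
 \sum_{B\in\D_k}\norm{Z''_B}_2^2
 \leq\sum_{B\in\D_k}\E\big[Z_B^2\ind_{\{\abs{Z_B}>l_k\}}\big]\leq l_k^2,
 \qquad\sum_{B\in\D_k}\norm{Z''_B}_p^p\leq2^pl_k^p .
\]
By \ref{t:ros} in each $1$-class, $\norm{S-S'}_p\leq Cl$. By the triangle
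inequality over the levels and orthogonality within $1$-classes,
$\Lambda_2''\leq3^{d/2}l$. Hence, by \ref{p:orth},
\[
 \Lambda_2'\leq\norm S_2+Cl\leq\sigma'+Cl .
\]

Apply Lemma~\ref{lem:multi} to $(Z'_B)$, with $L=2l$, $\rho=7^dL$ and an even
integer $q\geq8p$. If $\sigma'\leq\rho$, then \eqref{eq:mom} gives
$\Delta_p(S')\leq\norm{S'}_p+\gamma_p\sigma'\leq Cl$.

Otherwise put $W:=S'/\sigma'$. If $(f,m)$ is a $(\rho/\sigma')$-pair, then
$(f(\cdot/\sigma'),(\sigma')^{-2}m(\cdot/\sigma'))$ is a $\rho$-pair. By
\eqref{eq:multi}, Lemma~\ref{lem:stein} applies to $W$, with $\rho/\sigma'$ and
$\Xi/(\sigma')^3$. By \eqref{eq:mom}, $\norm W_{2p}\leq C$ and
$\norm\Xi_{4p}\leq Cl(\sigma')^2$. So
$\Delta_p(S')=\sigma'W_p(W,N)\leq Cl$ in this case too. We conclude with
\eqref{eq:lip}.
\end{proof}

\subsubsection*{Step 4: the seminorm of an increment}

The gain of $1/2$ in the exponents comes from a martingale structure in the
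direction normal to a face of $Q_j$. Below, a box is a product of finite
intervals of $\Z$, and its sides are their cardinalities.

\begin{Lemma}\label{lem:face}
Let $R'\subset R\subset Q_j$ be such that $F:=R\setminus R'$ is a nonempty box.
Assume that some linear form is constant on $F$ and strictly smaller on $R'$.
Put $Y_\bi:=(\E_{\bi+R}-\E_{\bi+R'})X_\bi$ and $Y(a):=\sum_\bi a_\bi Y_\bi$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{Y(a)}_p\leq C\abs F^{1/2}\norm a_{\ell^2}\norm{Y_\bz}_p$.
\item If $F$ is a single point, then
$\LL(Y(a))\leq C(j+1)^{d(1/2-1/p)}\norm a_{\ell^p}\norm{Y_\bz}_p$.
\item If $j\geq1$, one side of $F$ equals $1$ and the others are at least $j$,
then $\LL(Y(a))\leq C(j+1)^\nu\norm a_{\ell^p}\norm{Y_\bz}_p$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Split $\Z^d$ into $\abs F$ cosets $\mathcal I$ of a sublattice, so that the
boxes $\bi+F$, $\bi\in\mathcal I$, tile $\Z^d$. Order the points of
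$\mathcal I$ in the support of $a$ by increasing value of the linear form,
breaking ties arbitrarily. If $\bi'$ precedes $\bi$, then $\bi'+R$ is disjoint
from $\bi+F$. Since $\E_{\Z^d\setminus(\bi+F)}Y_\bi=0$, for every
$A\subset\Z^d$ the variables $\E_AY_\bi$ are martingale differences in this
order. By \ref{t:rio},
\begin{equation}\label{eq:coset}
 \norm{\E_AY(a)}_p\leq C\sum_{\mathcal I}
 \Big(\sum_{\bi\in\mathcal I}a_\bi^2\norm{\E_AY_\bi}_p^2\Big)^{1/2}.
\end{equation}
With $A=\Z^d$, the Cauchy--Schwarz inequality gives (a).

Now take $A=B^{(1)}$ with $B\in\D_k$. We have $\E_AY_\bi=0$ unless $\bi+F$ meets
$A$. Let $n_k$ be the largest number of tiles of one coset that can meet a cube
of side $3\cdot2^k$. Two applications of H\"older's inequality in
\eqref{eq:coset} give
\[
 \norm{\E_{B^{(1)}}Y(a)}_p^p\leq C\abs F^{p-1}n_k^{p/2-1}
 \sum_\bi\abs{a_\bi}^p\norm{\E_{B^{(1)}}Y_\bi}_p^p .
\]
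Sum over $B\in\D_k$, using \ref{t:int} in each $1$-class. By \ref{p:loc},
\[
 \Big(\sum_{B\in\D_k}\norm{Z_B(Y(a))}_p^p\Big)^{1/p}
 \leq C\abs F^{1-1/p}\,n_k^{1/2-1/p}\norm a_{\ell^p}\norm{Y_\bz}_p .
\]
By \ref{p:van}, only the levels with $2^k\leq\max\{1,4j\}$ contribute to
$\LL(Y(a))$. In case (b), $\abs F=1$ and $n_k=3^d2^{kd}$. In case (c),
$\abs F\leq(2j+1)^{d-1}$, and $n_k\leq C2^k$ at these levels. Since $p>2$, the
sum over $k$ is geometric. This gives (b), and also (c) because
$(d-1)(1-1/p)+1/2-1/p=\nu$.
\end{proof}

We can now prove the theorem. For $j\geq1$, pass from $Q_{j-1}$ to $Q_j$ through
boxes $R_0\subset R_1\subset\dots\subset R_{2d}$, moving one face outwards by one
unit at each step. Each pair $(R_{t-1},R_t)$ falls under case (c) of
Lemma~\ref{lem:face}, the linear form being a coordinate or its opposite. The
$2d$ corresponding variables $Y_\bi$ add up to $X_{\bi,j}$. Since
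$Y_\bz=(\E_{R_t}-\E_{R_{t-1}})X_{\bz,j}$, we have
$\norm{Y_\bz}_p\leq2\norm{X_{\bz,j}}_p$. For $j=0$, use $R'=\emptyset$ and
$R=\{\bz\}$. For all $j\geq0$, we obtain
\begin{align}
 \LL\Big(\sum_\bi a_\bi X_{\bi,j}\Big)
 &\leq C(j+1)^\nu\norm a_{\ell^p}\norm{X_{\bz,j}}_p,\label{eq:shell1}\\
 \Big\lVert\sum_\bi a_\bi X_{\bi,j}\Big\rVert_p
 &\leq C(j+1)^{(d-1)/2}\norm a_{\ell^2}\norm{X_{\bz,j}}_p.\label{eq:shell2}
\end{align}
Let $S^J:=\sum_\bi a_\bi\E_{\bi+Q_J}X_\bi$. By Lemma~\ref{lem:abstract} and
\eqref{eq:shell1},
\begin{equation}\label{eq:SJ}
 \Delta_p(S^J)\leq C\norm a_{\ell^p}\sum_{j=0}^J(j+1)^\nu\norm{X_{\bz,j}}_p .
\end{equation}
By martingale convergence, $S^J\to S(a)$ in $\mathbb L^p$. In view of
\eqref{eq:lip}, Theorem~\ref{thm:coupling} follows.

\subsection{Proof of Theorem~\ref{thm:phys}}

Enumerate $\Z^d$ as $\bv_1,\bv_2,\dots$ by nondecreasing Euclidean norm. Let
$R_t:=\{\bv_1,\dots,\bv_t\}$ and $R_0:=\emptyset$. On $R_t$, the form
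$\langle\cdot,\bv_t\rangle$ attains its maximum only at $\bv_t$. So
Lemma~\ref{lem:face}(b) applies to $(R_{t-1},R_t)$, with some
$j\leq\sqrt d\,\norm{\bv_t}_\infty$. Here
$Y_\bz=\E[X_\bz-X_\bz^{[\{\bv_t\}]}\mid\F_{R_t}]$, hence
$\norm{Y_\bz}_p\leq\delta_{-\bv_t,p}$. By Lemma~\ref{lem:abstract}, the
right-hand side of \eqref{eq:phys} bounds
$\Delta_p(\sum_\bi a_\bi\E_{\bi+R_t}X_\bi)$ for every $t$. Letting $t\to\infty$
and using \eqref{eq:lip} gives \eqref{eq:phys}.

For optimality, let the $\xi_\bu$ be i.i.d.\ standard normal, and let
\[
 X_\bi:=\Big(\sum_{\bu\in\bi+Q_n}\xi_\bu\Big)^2-\abs{Q_n}.
\]
For $\bi,\bi'\in\{1,\dots,n\}^d$, we have
$\Cov(X_\bi,X_{\bi'})=2\abs{(\bi+Q_n)\cap(\bi'+Q_n)}^2\geq n^{2d}$. Thus
$\norm{S_n}_2\geq n^{2d}$, whereas $S_n\geq-3^dn^{2d}$. Consequently
\[
 \Delta_p(S_n)\geq n^{2d}\norm{(-N-3^d)_+}_p=c\,n^{2d}.
\]
On the other hand, $\delta_{\bi,p}\leq Cn^{d/2}\ind_{Q_n}(\bi)$. If
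\eqref{eq:phys} holds with an exponent $s\geq0$, then
$n^{2d}=O(n^{d/p+s+3d/2})$, which forces $s\geq d(1/2-1/p)$. Negative exponents
are then excluded as well.

\subsection{Proof of Corollary~\ref{cor:rate} and Theorem~\ref{thm:example}}

For the corollary we may assume that $s\leq\nu$, since $\Theta_s$ is
nondecreasing in $s$. Write $\ell=\ell(a)\geq1$ and let
$J:=\lfloor\ell\rfloor-1$. By \eqref{eq:lip}, \eqref{eq:SJ} and
\eqref{eq:shell2},
\[
 \Delta_p(S(a))\leq C\Theta_s\big(\norm a_{\ell^p}\,\ell^{\nu-s}
 +\norm a_{\ell^2}\,\ell^{(d-1)/2-s}\big)
 =2C\Theta_s\norm a_{\ell^2}\,\ell^{-\theta(s)} .
\]

We now construct the field of Theorem~\ref{thm:example}. Choose
$n_1<n_2<\cdots$ with $r_{n_t}\leq4^{-t}$. Put $j_t:=n_t$ if $s<\nu$, and
$j_t:=1$ otherwise. In both cases,
\begin{equation}\label{eq:choice}
 n_t^{d/p-d/2}\,j_t^{\nu-s}=n_t^{-\theta(s)} .
\end{equation}
Choose $\tau_t>0$ so small that
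\[
 \big(u_{j_t}+\sqrt{\kappa_{j_t}}\big)\tau_t\leq1,\qquad
 \tau_t^{1/(2p)}\leq4^{-t}n_t^{-\theta(s)} .
\]
Let $V^{(t)}$ and $\Sigma_t$ be given by Lemma~\ref{lem:ex} with parameters
$j_t,n_t,\tau_t$, using independent innovations for different $t$. Let
$(\zeta_\bi)$ be a further independent field of i.i.d.\ standard normal
variables, and define
\[
 X_\bi:=\zeta_\bi+\sum_{t\geq1}2^{-t}j_t^{-s}V^{(t)}_\bi .
\]
The series converges in $\mathbb L^p$ and almost surely. It defines a centered
Bernoulli random field, whose innovation at a site collects those of all the
layers. Layer $t$ contributes only to $X_{\bz,j_t}$. Hence $\Theta_s<\infty$,
$\sum_ju_j\norm{X_{\bz,j}}_2\leq u_0+1$ and
$\sum_j\sqrt{\kappa_j}\,\norm{X_{\bz,j}}_2\leq2$. Proposition~\ref{prop:cov}
gives $n^{-d/2}\norm{S_n}_2\leq2$, and the layer $\zeta$ gives
$n^{-d/2}\norm{S_n}_2\geq1$.

Let $n=n_t$ and $\Omega_t:=\{\Sigma_t\neq0\}$. The other layers are centered and
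independent of layer $t$. Conditioning on layer $t$ and using
\eqref{eq:choice}, we get
\[
 \norm{n^{-d/2}S_n\ind_{\Omega_t}}_p\geq
 2^{-t}j_t^{-s}n^{-d/2}\norm{\Sigma_t}_p\geq c\,2^{-t}n^{-\theta(s)} .
\]
Any coupling of $n^{-d/2}S_n$ with a centered normal variable $G$ of the same
variance can be realized on an extension of the probability space. There,
\[
 \norm{G\ind_{\Omega_t}}_p\leq\norm G_{2p}\,\PP(\Omega_t)^{1/(2p)}
 \leq C4^{-t}n^{-\theta(s)} .
\]
Therefore $\Delta_p(n^{-d/2}S_n)\geq(c2^{-t}-C4^{-t})n^{-\theta(s)}$ for
$n=n_t$. Since $r_{n_t}\leq4^{-t}$, the ratio in Theorem~\ref{thm:example} is at
least $c2^t-C$ along this subsequence, and the theorem is proved.

\end{document}
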